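# How many measurements a dictionary can save in weighted $\ell_1$ analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted $\ell_1$ analysis uses prior information on the support to recover a signal that is sparse in a dictionary. Known estimates place the required number of Gaussian measurements within a factor $\kappa^2$ of its value for an orthonormal basis, where $\kappa$ is the condition number of the dictionary. We determine how small this number can be, over all invertible dictionaries and all weights. The signal has random signs and a random support that occupies a fraction $\alpha_i$ of the $i$th set of a partition, with many nonzero entries in each set. Up to absolute constants, the optimum is a sum over the sets, and each term changes regime at $\kappa^2\alpha_i=1$. Well below this point, each nonzero entry costs asymptotically $2\log(1/(\kappa^2\alpha_i))$ measurements. For a single set and atoms of equal norm, we find the leading constant whenever the cost per nonzero entry diverges. In that setting, $s$ nonzero entries out of $n$ cost $(4+o(1))s\sqrt{2\log(n/s)}$ measurements at the critical value $\kappa^2=n/s$.

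## I. Introduction

Compressed sensing recovers a structured vector $x\in\mathbb R^n$ from $m<n$ linear measurements $Ax$. Suppose that $\Omega x$ is sparse for a known dictionary $\Omega$, and that some of its entries are more likely to be nonzero than others. The usual decoder is

$$\mathsf P_{1,\Omega,w}:\qquad \min_{z\in\mathbb R^n} f(z):=\sum_j w_j|(\Omega z)_j|\quad\text{s.t.}\quad Az=Ax .$$

Let the indices be partitioned into sets $\mathcal P_1,\dots,\mathcal P_L$, where $\mathcal P_i$ contains $s_i=\alpha_i|\mathcal P_i|$ elements of the support. If $A$ is Gaussian, $\Omega=I$ and the accuracies $\alpha_i$ are small, the best weights need about $2\sum_i s_i\log(1/\alpha_i)$ measurements.

For a dictionary of condition number $\kappa$, Daei and Haddadi [1] bound the number of measurements by essentially $\kappa^2$ times its value for $\Omega=I$. They choose the weights by minimizing this bound, which then splits into a sum over the partition. This leaves open how far below their count the true one can lie. We answer this question with a lower bound for every invertible dictionary and a matching construction.

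### A. Related Works

For $\Omega=I$, the unweighted threshold is due to Donoho and Tanner [4], and optimal weights are studied in [5]–[7]. The factor $\kappa^2$ appears in [8] and [1]. Dictionary-specific upper bounds are given in [9].

The closest result is that of Amelunxen, Lotz and Walvin [3, Theorem A]. They show that an invertible map changes the statistical dimension of a cone by a factor between $\kappa^{-2}$ and $\kappa^2$. For $L=1$ and equal weights, this gives the lower bound $2\kappa^{-2}s\log(n/s)$ to leading order. It becomes trivial once $\kappa^2$ exceeds $2\log(n/s)$. We show that for random supports the leading term $2s\log(n/s)$ cannot be lowered until $\kappa$ is a power of $n/s$.

The Lasso with a given Gaussian covariance is analyzed in [10], [11]. Barvinok, Lee and Novik [12] construct centrally symmetric polytopes of dimension $s^{1+o(1)}$, with arbitrarily many vertices, in which most $s$-sets span faces. Their result has no constraint on conditioning. To our knowledge, the optimum at a prescribed condition number has not appeared in the literature.

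Several ideas are borrowed. Clusters of nearby points on a curved set occur in [12]. Certificates with prescribed value and zero derivative come from super-resolution [15]. Lower bounds for sparse recovery through communication and channel capacity appear in [13], [14]. Lemma V.3 adapts the parallel-body argument of Dudley [16] and of Bronshtein and Ivanov [17].

### B. Applications

- **Correlated designs.** In the variable $\Omega z$, the program is weighted basis pursuit with a Gaussian design whose covariance has condition number $\kappa^2$. Our results quantify the largest benefit that correlation can bring.
- **Comparing transforms.** The lower bounds depend only on $\kappa$ and the prior, so they apply equally to designed and learned invertible transforms.

### C. Contributions

For $0<\alpha\le1$ and $\kappa\ge1$, put $\ell=\log(e/\alpha)$ and $u=\log(\kappa^2\alpha)$. Define

$$F(\alpha,\kappa)=\min_{W>0}\Big\{\frac{4\ell}{W}+2(W-u)_+\Big\}=\begin{cases}4\sqrt{2\ell}-2u,&u\le\sqrt{2\ell},\\[2pt] 4\ell/u,&u\ge\sqrt{2\ell}.\end{cases}\tag{1}$$

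The following statements concern invertible dictionaries, random supports and signs, and large $\min_i s_i$.

1. The least number of measurements, over all dictionaries of condition number at most $\kappa$ and all weights, is $\sum_i s_i(1+F(\alpha_i,\kappa))$ up to absolute constants.
2. If $\max_i u_i/\sqrt{\ell_i}\to-\infty$, it is $(2+o(1))\sum_i s_i\log(1/(\kappa^2\alpha_i))$. In this range the best dictionary acts as if every accuracy were multiplied by $\kappa^2$.
3. If $L=1$ and $F\to\infty$, it is $(1+o(1))sF$ among dictionaries with atoms of equal norm. For arbitrary atoms the same holds when $|u|/\sqrt\ell\to\infty$, and it holds within a factor $3/2$ otherwise.

### D. Outline of the paper

Section II describes the model, and Section III collects tools. Section IV treats general partitions. Section V finds the leading constant for one set. Section VI concludes, and three proofs are deferred to the appendices.

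### E. Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $t_\pm=\max\{\pm t,0\}$. The vector $g$ is standard Gaussian. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. For a coordinate $j\in\mathcal P_i$, a quantity attached to $\mathcal P_i$ is also written with subscript $j$, as in $\alpha_j$.

## II. Signal Model and Methodology

### A. Structured Signal Model

**Definition II.1 (Random pattern).** Fix a partition $\{\mathcal P_i\}_{i=1}^L$ of $\{1,\dots,n\}$ and integers $s_i=\alpha_i|\mathcal P_i|\ge1$. The pattern $\sigma$ is uniform among the vectors in $\{0,\pm1\}^n$ with exactly $s_i$ nonzero entries in each $\mathcal P_i$. Its support is $\mathcal S$. The signal is any $x$ with $\operatorname{sgn}(\Omega x)=\sigma$. We write $s=\sum_i s_i$ and $s_*=\min_i s_i$.

**Definition II.2 ($\kappa$-dictionary).** A $\kappa$-dictionary is an invertible $\Omega\in\mathbb R^{n\times n}$ with condition number $\kappa(\Omega)\le\kappa$. Its atoms are the columns $b_j$ of $B=\Omega^{-1}$.

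Invertibility ensures that every pattern occurs. The dictionary and the weights $w\in[0,\infty)^n$ may depend on the partition and on the $s_i$, but not on $\sigma$ or $A$. In the lower bounds we scale $\Omega$ so that

$$\|v\|\le\|Bv\|\le\kappa\|v\|\ \text{ for all }v,\qquad d_j:=\|b_j\|^2\in[1,\kappa^2].\tag{2}$$

### B. Measurement Matrix

The matrix $A\in\mathbb R^{m\times n}$ has independent standard normal entries and is independent of $\sigma$. The program succeeds if $x$ is its unique solution.

### C. Methodology

In (1), $W$ stands for $\log d_j$. Long atoms are weakly correlated with each other, and this costs $2(W-u)_+$ measurements per nonzero entry. Short atoms leave little dynamic range for telling patterns apart, and this costs $4\ell/W$. The construction balances the two costs. For the $i$th set the minimizer in (1) is $W_i=\max\{\sqrt{2\ell_i},u_i\}$, so

$$F_i:=F(\alpha_i,\kappa)=4\ell_i/W_i+2(W_i-u_i).\tag{3}$$

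## III. Conic Geometry

### A. Descent Cones and Statistical Dimension

The descent cone of $f$ at a signal with pattern $\sigma$ is

$$\mathcal D(\sigma)=\Big\{Bv:\ \sum_{j\in\mathcal S}w_j\sigma_jv_j+\sum_{j\notin\mathcal S}w_j|v_j|\le0\Big\}.$$

Setting entries of $\sigma$ to zero can only shrink this cone. Its statistical dimension is $\delta(\sigma)=\mathbb E\|\Pi_{\mathcal D(\sigma)}g\|^2$, where $\Pi$ denotes metric projection. The cone contains a subspace of dimension $s-1$, so $\delta(\sigma)\ge s-1$.

Let $\mathcal Z(\sigma)$ be the set of $z$ with $|z_j|\le w_j$ for all $j$ and $z_j=w_j\sigma_j$ on $\mathcal S$. The set $\Omega^T\mathcal Z(\sigma)$ lies in the polar of $\mathcal D(\sigma)$. Hence, as in [2],

$$\delta(\sigma)\le J(\sigma):=\mathbb E\operatorname{dist}^2(g,\Omega^T\mathcal Z(\sigma)).\tag{4}$$

**Theorem III.1** ([2, Theorems 6.1 and 7.1]). *Fix $\sigma$ and $t\ge0$, and let $\eta=4\exp(-t^2/(8\delta(\sigma)+8t))$. If $m\ge\delta(\sigma)+t$, the program succeeds with probability at least $1-\eta$. If $m\le\delta(\sigma)-t$, it succeeds with probability at most $\eta$.*

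Thus $\delta(\sigma)$ is the required number of measurements, up to $O(\sqrt{\delta(\sigma)})$.

### B. Gaussian Width and Other Estimates

Write $\operatorname{gw}(\mathcal K)=\mathbb E\sup_{h\in\mathcal K}\langle g,h\rangle$. Let $\mathcal K$ be a closed set of unit vectors and let $A'$ be standard Gaussian with $k$ rows. Gordon's theorem [18] states that, for $t\ge0$,

$$\mathbb P\Big\{\min_{h\in\mathcal K}\|A'h\|\ge\sqrt{k-1}-\operatorname{gw}(\mathcal K)-t\Big\}\ge1-e^{-t^2/2}.\tag{5}$$

For a finitely supported random vector $X$ independent of $g$, put $\operatorname{mmse}(X)=\mathbb E\|X-\mathbb E[X\mid X+g]\|^2$. The identity of Guo, Shamai and Verdú [19] for mutual information reads

$$\tfrac{d}{dt}I(X;e^tX+g)=\operatorname{mmse}(e^tX).\tag{6}$$

For a standard normal $\xi$ and $t\ge0$, each of $\mathbb P\{|\xi|>t\}$, $\mathbb E(|\xi|-t)_+$ and $\mathbb E(|\xi|-t)_+^2$ is at most $e^{-t^2/2}$. For $g\in\mathbb R^k$, Gaussian concentration gives

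$$\mathbb E(\|g\|-\sqrt k-t)_+^2\le2e^{-t^2/2}.\tag{7}$$

Finally, the events $\{j\in\mathcal S\}$ have nonpositive covariances. For nonnegative $a_j$ and $M_i$ we have

$$\operatorname{Var}\sum_{j\in\mathcal S}a_j\le\sum_j\alpha_ja_j^2,\qquad \sum_i s_iM_i^2\le\frac1{s_*}\Big(\sum_i s_iM_i\Big)^2.\tag{8}$$

## IV. Non-uniform Sparsity in a Dictionary

This section addresses two questions.

1. How many measurements does every $\kappa$-dictionary need?
2. Which dictionary and weights attain this number?

Put

$$N=\sum_i s_i(1+F_i),\qquad H=2\sum_i s_i(u_i)_- .$$

### A. Number of Measurements for Successful Recovery

**Theorem IV.1.** *For every $\kappa$-dictionary and all weights, the following hold.*

*(a) With probability at least $1-C/s_*$, we have $\delta(\sigma)\ge cN$.*

*(b) For $0<\varepsilon<1$, with probability at least $1-C/(\varepsilon^4s_*)$, we have $\sqrt{\delta(\sigma)}\ge(1-\varepsilon)\sqrt H-8\sqrt s$.*

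The proof uses one lemma for long atoms and one for short atoms. For a unit vector $\nu$, define

$$\mathcal C_\varepsilon(\sigma,\nu)=\{h\in\mathcal D(\sigma):\|h\|\le1,\ \langle h,\nu\rangle\le\varepsilon\}.$$

The term involving this set is needed only in Section V.

**Lemma IV.2.** *Let $0\le y_j\le(\log d_j-u_j)_+$, $\Delta>0$ and $\varepsilon\ge0$. With probability at least $1-C\Delta^{-2}\sum_j\alpha_j(1+y_j)^2$, there is a unit vector $\nu$, depending on $\sigma$, such that*

$$\Big(\operatorname{gw}(\mathcal C_\varepsilon(\sigma,\nu))^2+2\sum_j\alpha_jy_j\Big)^{1/2}\le\sqrt{(1+\varepsilon)\delta(\sigma)}+7\sqrt s+\sqrt\Delta .$$

Call $j$ *short* if $\log d_j\le2W_j$, and put $K(\sigma)=\sum_{j\in\mathcal S,\ j\text{ short}}\ell_j/W_j$.

**Lemma IV.3.** *Let $m\ge s$. If $\delta(\sigma)\le m$ on a set $\mathcal G$ of patterns of probability at least $e^{-s}$, then $\min_{\sigma\in\mathcal G}K(\sigma)\le C_1m$.*

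These lemmas are proved in Appendices A and B.

*Proof of Theorem IV.1.* For (b), apply Lemma IV.2 with its parameter $\varepsilon$ set to zero, $y_j=(u_j)_-$ and $\Delta=\varepsilon^2(H+s)$. The probability bound follows from (8).

For (a), take $y_j=(u_j)_-$ if $j$ is short and $y_j=F_j/2$ otherwise. The second choice is admissible because $W_j\ge2\ell_j/W_j$ gives

$$\log d_j-u_j>2W_j-u_j\ge F_j/2 .$$

In both cases $y_j\le F_j/2$. Also $W_j-(u_j)_+\le2\ell_j/W_j$, so (3) gives $F_j\le2(u_j)_-+8\ell_j/W_j$. Therefore

$$N\le s+2\sum_j\alpha_jy_j+8\,\mathbb EK(\sigma).\tag{9}$$

Use Lemma IV.2 with $\varepsilon=0$ and $\Delta=N/12$, and apply Chebyshev's inequality to $K$. By (8), with probability at least $1-C/s_*$,

$$2\sum_j\alpha_jy_j\le3\delta(\sigma)+147s+N/4,\qquad K(\sigma)\ge\mathbb EK-N/32.\tag{10}$$

By Lemma IV.3, the patterns that satisfy (10) and $C_1\max\{\delta(\sigma),s\}<\mathbb EK-N/32$ have probability less than $e^{-s}$. For all other patterns satisfying (10), inequality (9) gives

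$$N\le N/2+C\max\{\delta(\sigma),s\}.$$

We may assume $s\ge2$, and then $\delta(\sigma)\ge s/2$. This proves (a). ∎

### B. Optimal Dictionary and Weights

**Theorem IV.4.** *For every $\varepsilon>0$ and $\kappa\ge1$ there are a $\kappa$-dictionary and positive weights, constant on each $\mathcal P_i$, such that*

$$\delta(\sigma)\le(1+\varepsilon)\sum_i s_iF_i+C_\varepsilon s$$

*with probability at least $1-C_\varepsilon/s_*$. Atoms indexed by the same $\mathcal P_i$ have equal norm.*

The dictionary is block diagonal. The next lemma supplies the blocks.

**Lemma IV.5.** *For $0<\varepsilon\le1/8$ there is $\beta=\beta(\varepsilon)\in(0,\varepsilon)$ with the following property. Let $L=1$, and let $D\ge10$ and $R\ge2$ be integers with $\alpha R\le\beta^8$. Then there are an invertible $\Omega$ with atoms of equal norm and a constant weight $\omega>0$ such that*

$$\kappa(\Omega)^2\le4\beta^{-2}R^{1+(4+2\varepsilon)/D},$$

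$$J(\sigma)\le(s+U)\Big[9+(1+10\varepsilon)\Big(D+2\log\frac1{\alpha R}\Big)\Big].$$

*Here $U\ge0$ depends only on $\mathcal S$, with $\mathbb EU\le\varepsilon s/2$ and $\operatorname{Var}U\le7s$.*

*Proof.* Choose an integer $q=q(\varepsilon)$ so large that, with $\rho=1/(8q)$,

$$Q:=\log q\ge7,\qquad \beta:=\frac{\varepsilon^3\rho^2}{10Q}\ge q^{-2-\varepsilon}.$$

Put

$$\ell'=\log\frac1{\alpha R},\qquad \lambda=\sqrt{D+2\ell'},\qquad \tau_t=Q^t\lambda,\qquad \omega=\sqrt{2\ell'}+3\varepsilon\lambda .$$

The choice of $\beta$ gives

$$\sum_{t\ge1}\beta^t\tau_t\rho^{-2t}\le\varepsilon^3\lambda/5.\tag{11}$$

*The dictionary.* By a volume argument, the ball of radius $1/4$ in $\mathbb R^D$ contains a $2\rho$-separated set $\mathcal A$ of $q^D$ points. Let $T$ be the least integer with $q^{DT}\ge R$. Since $R\le1/\alpha\le n$, we can split the indices into at most $2n/R$ clusters of size at most $R$. Give the indices $j$ of each cluster distinct words $(a_1(j),\dots,a_T(j))\in\mathcal A^T$.

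For $0\le t\le T$, let the node $v_t(j)$ consist of the cluster of $j$ and the first $t$ letters of its word. The nodes form a forest whose leaves are the indices. Put

$$\theta_t(j)=\sum_{i=t+1}^T\rho^{\,i-t-1}a_i(j),\qquad\text{so that }\|\theta_t(j)\|\le\tfrac12 .$$

Suppose that $v_r(k)=v_r(j)$, and write $\Delta=\theta_r(k)-\theta_r(j)$. For $t>r$,

$$\begin{aligned}&\theta_t(k)-\theta_t(j)=\rho^{r-t}\Delta&&\text{if }v_t(k)=v_t(j),\\&\rho^{r-t}\|\Delta\|\ge1&&\text{otherwise.}\end{aligned}\tag{12}$$

Indeed, if the words first differ at letter $i\le t$, then $\|\Delta\|\ge\rho^{i-1-r}(2\rho-\rho)$.

Let $\varphi(\theta)=(\theta,\sqrt{1-\|\theta\|^2})$ and $\Phi(\theta)=(1,\varepsilon\varphi(\theta))\in\mathbb R^{D+2}$. For an array $c=(c_v)$ with one vector $c_v\in\mathbb R^{D+2}$ per node, define

$$(\Psi c)_j=\sum_{t=0}^T\beta^t\langle c_{v_t(j)},\Phi(\theta_t(j))\rangle,\qquad G=\Psi\Psi^T,\qquad\Omega=G^{-1/2}.$$

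We have $G=\sum_t\beta^{2t}G_t$, where $G_t$ is positive semidefinite and block diagonal. Its blocks have size at most $R$ and diagonal entries $1+\varepsilon^2$, and $G_T=(1+\varepsilon^2)I$. Hence the atoms have equal norm, and $\beta^{2T}I\preceq G\preceq4RI$. The bound on $\kappa(\Omega)$ follows from $q^{D(T-1)}<R$.

The matrix $\Omega\Psi$ has orthonormal rows. If $\zeta$ is a standard Gaussian array, then $\Omega\Psi\zeta$ is a standard Gaussian vector. Therefore

$$J(\sigma)\le\mathbb E\|\zeta-c\|^2\quad\text{for any }c=c(\zeta)\text{ with }\Psi c\in\mathcal Z(\sigma).\tag{13}$$

We now construct such a $c$.

*Clipping.* At each root, clip the first coordinate of $\zeta_v$ to $[-\sqrt{2\ell'},\sqrt{2\ell'}]$. Project the other coordinates onto the ball of radius $2\lambda\ge\sqrt{D+1}+\sqrt{2\ell'}$. At depth $t\ge1$, project $\zeta_v$ onto the ball of radius

$$\tau_t\ge\sqrt{D+2}+\sqrt{2\ell'+4DtQ}.$$

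By (7), the expected squared change is at most $3\alpha R$ at a root and $2\alpha Rq^{-2Dt}$ at depth $t$. There are at most $2nq^{Dt}/R$ nodes at depth $t$, so the total is at most $7s$.

For $j\in\mathcal S$, let $r_j$ be the least $r$ such that $j$ is the only element of $\mathcal S$ below $v_r(j)$. The subtrees rooted at the nodes $v_{r_j}(j)$ are disjoint. Set the clipped array to zero at $v_0(j),\dots,v_{r_j}(j)$ for every $j\in\mathcal S$. Call the result $c^0$, and put $z^0=\Psi c^0$. By (11), for all $k$,

$$|z_k^0|\le\sqrt{2\ell'}+2\varepsilon\lambda+2\sum_{t\ge1}\beta^t\tau_t\le\omega .$$

*A second-order estimate.* For a node $v$ at depth $t\ge1$, put $\chi_v(\theta)=\langle c_v^0,\Phi(\theta)\rangle$. On $\|\theta\|\le1/2$ we have $|\chi_v|\le2\tau_t$, and the gradient and Hessian of $\chi_v$ have norm at most $\tau_t$.

Fix $j\in\mathcal S$ and $r=r_j$. Let $k$ lie below $v_r(j)$, and let $\Delta$ be as in (12). For $t>r$,

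$$\big|\chi_{v_t(k)}(\theta_t(k))-\chi_{v_t(j)}(\theta_t(j))-\langle\nabla\chi_{v_t(j)}(\theta_t(j)),\rho^{r-t}\Delta\rangle\big|\le5\tau_t\|\rho^{r-t}\Delta\|^2 .$$

In the first case of (12), this is Taylor's theorem. In the second, the left side is at most $4\tau_t+\tau_t\|\rho^{r-t}\Delta\|$, and $\|\rho^{r-t}\Delta\|\ge1$.

Put $p_j=\sum_{t>r}\beta^t\rho^{r-t}\nabla\chi_{v_t(j)}(\theta_t(j))$. Only depths $t>r$ contribute to $z_k^0$ and $z_j^0$. Summing with (11) gives

$$|z_k^0-z_j^0-\langle p_j,\Delta\rangle|\le\varepsilon^3\lambda\|\Delta\|^2,\qquad|z_j^0|\le\tfrac25\varepsilon^3\lambda,\qquad\|p_j\|\le\tfrac15\varepsilon^3\lambda.\tag{14}$$

*The certificate.* Obtain $c$ from $c^0$ by changing one node for each $j\in\mathcal S$. With $r=r_j$, $v=v_r(j)$ and $\theta^*=\theta_r(j)$, put

$$\beta^rc_v=\sigma_j\omega\big(1-\varepsilon^2,\ \varepsilon\varphi(\theta^*)\big)-\big(z_j^0-\langle p_j,\theta^*\rangle,\ p_j/\varepsilon,\ 0\big).$$

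Let $z=\Psi c$. For $k$ below $v$,

$$z_k=\sigma_j\omega\Big(1-\frac{\varepsilon^2}2\|\varphi(\theta_r(k))-\varphi(\theta^*)\|^2\Big)+z_k^0-z_j^0-\langle p_j,\Delta\rangle .$$

Here $\|\Delta\|\le\|\varphi(\theta_r(k))-\varphi(\theta^*)\|\le2$ and $\omega\varepsilon^2/2\ge\varepsilon^3\lambda$. By (14), $0\le\sigma_jz_k\le\omega$ and $z_j=\sigma_j\omega$. Outside these subtrees $z=z^0$. Thus $z\in\mathcal Z(\sigma)$.

By (14), $\|c_v\|\le\beta^{-r}(\sqrt{2\ell'}+4\varepsilon\lambda)$. The vector $c_v$ depends only on the entries of $\zeta$ strictly below $v$, so it is independent of $\zeta_v$. Now (13) gives

$$\begin{aligned}J(\sigma)&\le7s+\sum_{j\in\mathcal S}\Big[(r_j+1)(D+2)+\beta^{-2r_j}(2\ell'+10\varepsilon\lambda^2)\Big]\\&\le\big[9+(1+10\varepsilon)\lambda^2\big]\sum_{j\in\mathcal S}\beta^{-2r_j}.\end{aligned}$$

*Collisions.* For $j\ne k$, let $E_{jk}=\beta^{-2(t+1)}$ if their deepest common node has depth $t$. Let $E_{jk}=0$ if $j=k$ or if they lie in different clusters. With $U=\sum_{j,k\in\mathcal S}E_{jk}$, we have $\sum_{j\in\mathcal S}\beta^{-2r_j}\le s+U$.

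A node at depth $t\ge1$ has at most $Rq^{-D(t-1)}$ leaves, and $q^D\beta^4\ge2$. Hence

$$\sum_kE_{jk}\le3R\beta^{-4},\qquad\sum_kE_{jk}^2\le3R\beta^{-8}.$$

It follows that $\mathbb EU\le3\alpha^2nR\beta^{-4}\le3\beta^4s\le\varepsilon s/2$. Disjoint pairs of indices contribute nonpositive covariances, so

$$\operatorname{Var}U\le2\alpha^2\sum_{j,k}E_{jk}^2+4\alpha^3\sum_j\Big(\sum_kE_{jk}\Big)^2\le6s+36\beta^8s\le7s.\qquad∎$$

*Proof of Theorem IV.4.* Assume $\varepsilon\le1/8$. For the set $\mathcal P_i$, take

$$D=10+\lceil(4+2\varepsilon)\ell_i/W_i\rceil,\qquad R=\lfloor\beta^8\kappa^2e^{-W_i}\rfloor .$$

Since $W_i\ge u_i$, we have $\alpha_iR\le\beta^8$.

If $R\ge2$, use the block of Lemma IV.5. As $\log R\le\ell_i$, its squared condition number is at most $4\beta^{-2}Re^{W_i}\le\kappa^2$. Moreover,

$$\log\frac1{\alpha_iR}\le W_i-u_i+\log(2\beta^{-8}).$$

If $R<2$, the right side bounds $\log(1/\alpha_i)$. In that case use the identity block with weight $\sqrt{2\ell_i}$, for which $J\le s_i(2+2\ell_i)$, and put $U=0$.

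By (3), in both cases the block satisfies $J_i\le(s_i+U_i)M_i$, where $M_i=(1+12\varepsilon)F_i+C_\varepsilon$. Scale each block to have smallest singular value one, and scale its weight inversely. The direct sum is a $\kappa$-dictionary with $J=\sum_iJ_i$.

The $U_i$ are independent. By Chebyshev's inequality and (8),

$$\sum_iU_iM_i\le\varepsilon\sum_is_iM_i$$

with probability at least $1-28/(\varepsilon^2s_*)$. Apply (4) and rescale $\varepsilon$. ∎

Theorems III.1, IV.1 and IV.4 together give the optimal count.

**Corollary IV.6.** *Let $m^*$ be the least $m$ for which some $\kappa$-dictionary and some weights succeed with probability at least $1/2$ over $\sigma$ and $A$. If $s_*\ge C$, then $cN\le m^*\le CN$. If $s_*\to\infty$ and $\max_iu_i/\sqrt{\ell_i}\to-\infty$, then $m^*=(1+o(1))H$.*

## V. Uniform Sparsity in a Dictionary

Now let $L=1$, so that $\alpha=s/n$. Two questions remain.

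1. What is the exact cost of short atoms?
2. Do the two costs in (1) add?

### A. Number of Measurements for Successful Recovery

Define

$$F_0=2\Big(\sqrt{u_+^2+4\ell}-u\Big).$$

Then $\frac23F\le F_0\le F$, and $F_0/F\to1$ when $|u|/\sqrt\ell\to\infty$. For $0\le u\le\sqrt{2\ell}$, the first inequality is the Cauchy–Schwarz bound $u+4\sqrt{2\ell}\le3\sqrt{u^2+4\ell}$. The other cases follow directly from (1).

**Theorem V.1.** *Let $L=1$, $s\to\infty$ and $F\to\infty$. The last condition means that $\alpha\to0$ and $\kappa^2\le\alpha^{-1-o(1)}$. Fix $0<\eta<1$. Each of the following inequalities holds with probability tending to one.*

*(a) For suitable $\kappa$-dictionaries with atoms of equal norm, and constant weights, $\delta(\sigma)\le(1+\eta)sF$.*

*(b) For any $\kappa$-dictionaries with atoms of equal norm, and any weights, $\delta(\sigma)\ge(1-\eta)sF$.*

*(c) For any $\kappa$-dictionaries and any weights, $\delta(\sigma)\ge(1-\eta)sF_0$.*

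Part (a) follows from Theorem IV.4. The lower bounds need a sharper count for short atoms. Let $p(W)$ be the fraction of indices with $\log d_j\le W$.

**Lemma V.2.** *Let $0<\varepsilon\le1/8$, $m\ge s\ge2\varepsilon^{-3}$ and $0\le\gamma\le\sqrt m$. Suppose that, with probability at least $3\varepsilon$, both $\delta(\sigma)\le m$ and $\operatorname{gw}(\mathcal C_\varepsilon(\sigma,\nu))\le\gamma$ for some unit vector $\nu=\nu(\sigma)$. Then for every $W\ge0$,*

$$(p(W)-2\varepsilon)\,s\ell\le\tfrac14(\gamma^2+5\varepsilon m)W+Cm/\varepsilon^2 .$$

The factor $1/4$ comes from the next lemma, which is proved in Appendix C. Its exponent is about half of that in the usual packing bound.

**Lemma V.3.** *Let $0<r\le R$. Suppose that a sequence lies in a ball of radius $R$ in $\mathbb R^k$, and that each point is at distance at least $r$ from the convex hull of its predecessors. Then the sequence has at most $(81R/r)^{(k+1)/2}$ points.*

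*Proof of Lemma V.2.* Write $p=p(W)$ and assume $p>2\varepsilon$. Let $\bar\sigma$ be $\sigma$ with the entries satisfying $\log d_j>W$ set to zero. The signs are independent, so $\mathbb E\|B\bar\sigma\|^2\le se^W$. By Markov's and Chebyshev's inequalities, a set of patterns of probability at least $\varepsilon$ satisfies the hypotheses together with

$$\|B\bar\sigma\|^2\le se^W/\varepsilon,\qquad\|\bar\sigma\|^2\ge(p-\varepsilon)s.\tag{15}$$

*Recovery with about $\gamma^2$ rows.* Fix such a pattern. Let $k=\lceil(\gamma+2\varepsilon\sqrt m)^2\rceil+1$, so that $k+2\le\gamma^2+5\varepsilon m\le2m$. For a matrix $A$ with $k+1$ rows, consider the event

$$\|Ah\|\ge\varepsilon\sqrt m\,\|h\|\ \text{ for all }h\in\mathcal D(\sigma),\qquad\|AB\bar\sigma\|\le\frac{5\sqrt m}{\varepsilon}\|B\bar\sigma\|.\tag{16}$$

First let $A$ consist of a standard Gaussian matrix $A'$ with $k$ rows and the shifted row $g+t\nu$, where $t=4\sqrt m/\varepsilon$. By (5) and Markov's inequality, the following hold together with probability at least $1/2$:

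- $\|A'h\|\ge\varepsilon\sqrt m$ for all unit vectors $h\in\mathcal C_\varepsilon(\sigma,\nu)$;
- $\|\Pi_{\mathcal D(\sigma)}(-g)\|\le3\sqrt m$;
- $\|A'B\bar\sigma\|^2\le20m\|B\bar\sigma\|^2$ and $|\langle g,B\bar\sigma\rangle|\le3\|B\bar\sigma\|$.

Any other unit vector $h\in\mathcal D(\sigma)$ has $\langle h,\nu\rangle>\varepsilon$, and hence $\langle g+t\nu,h\rangle\ge\sqrt m$. So (16) holds.

The likelihood ratio of the shift has second moment $e^{t^2}$. By Cauchy–Schwarz, an unshifted Gaussian matrix satisfies (16) with probability at least $\frac14e^{-16m/\varepsilon^2}$. The law of this matrix does not depend on $\sigma$. By Fubini's theorem, one fixed matrix $A$ satisfies (16) on a set $\mathcal G$ of patterns that obey (15), with

$$\mathbb P(\mathcal G)\ge\tfrac\varepsilon4e^{-16m/\varepsilon^2}.$$

*Counting.* Say that $\sigma$ and $\sigma'$ conflict if $\bar\sigma$ and $\bar\sigma'$ agree in more than $(p-2\varepsilon)s$ nonzero entries. The patterns that conflict with a given one have probability at most $2^s\alpha^{(p-2\varepsilon)s}$. Greedy selection therefore gives a conflict-free set $\mathcal G'\subseteq\mathcal G$ with

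$$\log|\mathcal G'|\ge(p-2\varepsilon)s\ell-Cm/\varepsilon^2.\tag{17}$$

Order the vectors $\bar\sigma$, for $\sigma\in\mathcal G'$, by nondecreasing $f(B\bar\sigma)$. Let $v$ lie in the convex hull of the predecessors of $\bar\sigma$. By convexity,

$$B(v-\bar\sigma)\in\mathcal D(\bar\sigma)\subseteq\mathcal D(\sigma).$$

By (15) and the absence of conflicts, $\langle\bar\sigma,\bar\sigma-v\rangle\ge\varepsilon s$, so $\|\bar\sigma-v\|\ge\varepsilon\sqrt s$. By (2), (15) and (16), Lemma V.3 applies to the points $AB\bar\sigma\in\mathbb R^{k+1}$ with

$$r=\varepsilon^2\sqrt{ms},\qquad R=5\varepsilon^{-3/2}e^{W/2}\sqrt{ms}.$$

It gives $\log|\mathcal G'|\le(k+2)W/4+m\log(405\varepsilon^{-7/2})$. Comparison with (17) finishes the proof. ∎

### B. Adding the Two Costs

*Proof of Theorem V.1(b) and (c).* In case (b), write $\log d_j=W^\circ$ for all $j$, and put

$$M=(1-\eta)F,\qquad y_j=\min\{(W^\circ-u)_+,F\}.$$

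In case (c), let $W'=\sqrt{u_+^2+4\ell}$, and put

$$M=(1-\eta)F_0,\qquad y_j=(\min\{\log d_j,W'\}-u)_+ .$$

In both cases $u_-\le y_j\le F$. Let $\vartheta=\frac2n\sum_jy_j$ and $m=sM$.

Suppose the claim fails. Then, for every small enough fixed $\varepsilon$, we have $\mathbb P\{\delta(\sigma)\le m\}\ge4\varepsilon$ along a subsequence. Apply Lemma IV.2 with $\Delta=\varepsilon^2m$. Its failure probability tends to zero, and $s=o(m)$. Thus eventually, with probability at least $3\varepsilon$,

$$\delta(\sigma)\le m,\qquad\operatorname{gw}(\mathcal C_\varepsilon(\sigma,\nu))^2+s\vartheta\le(1+4\varepsilon)m .$$

In particular, $X:=(1+9\varepsilon)M-\vartheta\ge0$.

If $F/\ell$ stays bounded away from zero along a further subsequence, then $\vartheta\ge2u_-=(1-o(1))F$. For small $\varepsilon$ this contradicts $X\ge0$. We may therefore assume $M=o(\ell)$. Lemma V.2, with $\gamma^2=\min\{m,(1+4\varepsilon)m-s\vartheta\}$, then eventually gives

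$$p(W)\le3\varepsilon+\frac{XW}{4\ell}\qquad\text{for all }W\ge0.\tag{18}$$

In case (b), $X\ge0$ rules out $y_j=F$, so $\vartheta=2(W^\circ-u)_+$. Since $p(W^\circ)=1$, inequality (18) gives $W^\circ>0$ and $X\ge(1-3\varepsilon)4\ell/W^\circ$. By (1),

$$X+\vartheta\ge(1-3\varepsilon)F .$$

In case (c), inequality (18) and $W'^2-u_+^2=4\ell$ give

$$\vartheta=2u_-+2\int_{u_+}^{W'}(1-p(W))\,dW\ge(1-3\varepsilon)F_0-X .$$

In either case $(1+9\varepsilon)(1-\eta)\ge1-3\varepsilon$, which is false for small $\varepsilon$. ∎

## VI. Conclusion

For random supports and signs, we have found the least number of Gaussian measurements that weighted $\ell_1$ analysis can use in an invertible dictionary of given condition number. Up to absolute constants it is additive over the partition. It can lie below the count of [1] by an unbounded factor, even if the factor $\kappa^2$ is dropped from that count.

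Two leading constants remain open. For one set and atoms of unequal norm, our bounds differ by a factor of at most $3/2$ in the window $|u|=O(\sqrt\ell)$. For several sets, we have the leading constant only below that window. The constant $C_\varepsilon$ in Theorem IV.4 is large, and we make no claim about the construction at practical sizes.

## Appendix A: Proof of Lemma IV.2

We may assume $\Delta\ge2\sqrt s$, since otherwise the probability bound is void. Put

$$\hat b_j=b_j/\sqrt{d_j},\qquad\hat w_j=w_j/\sqrt{d_j},\qquad\Lambda_j=\kappa^2/d_j\ge1,\qquad\xi_j=\langle g,\hat b_j\rangle .$$

By (2),

$$\Big\|\sum_jv_j\hat b_j\Big\|^2\le\sum_j\Lambda_jv_j^2,\qquad\sum_k\frac{\langle\hat b_j,\hat b_k\rangle^2}{\Lambda_k}\le1.\tag{19}$$

Let $\tau_j=(\sqrt{2y_j}-6)_+$ and $\Theta=\sum_j\alpha_j\tau_j^2$. Write $\gamma=\operatorname{gw}(\mathcal C_\varepsilon(\sigma,\nu))$. By Minkowski's inequality it suffices to prove

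$$\sqrt{\gamma^2+\Theta}\le\sqrt{(1+\varepsilon)\delta(\sigma)}+\sqrt s+\sqrt\Delta.\tag{20}$$

If $\Theta\le\Delta$, this holds for any $\nu$, because $\gamma\le\sqrt{\delta(\sigma)}$. Assume $\Theta>\Delta$, and consider from now on only indices with $\tau_j>0$. They satisfy

$$\Lambda_j\alpha_j\le e^{-(\tau_j+6)^2/2},\qquad\text{and hence}\qquad\alpha_j\tau_j^2\le\Lambda_j\alpha_j\tau_j^2\le1.\tag{21}$$

*Truncating the weights.* Order the indices by nonincreasing $\hat w_j/\tau_j$. Let $\mathcal T$ be the shortest initial segment with $\sum_{\mathcal T}\alpha_j\tau_j^2\ge\Delta$. By (21), this sum is at most $\Delta+1$.

Let $r$ be the last ratio in $\mathcal T$. Put $\tilde w_j=\tau_j$ on $\mathcal T$. Off $\mathcal T$, put $\tilde w_j=\hat w_j/r$, or zero if $r=0$. Then $\tilde w_j\le\tau_j$ and $\hat w_j\ge r\tilde w_j$, with equality in the second relation off $\mathcal T$.

*A short vector correlated with $g$.* For $j\notin\mathcal T$, let

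$$v_j=c_j\operatorname{sgn}(\xi_j)\min\{(|\xi_j|-\tau_j)_+,1\},$$

where $c_j$ is chosen so that $\mathbb E|v_j|=\alpha_j\tau_j$. Integrating over $\tau_j+1\le|\xi_j|\le\tau_j+2$ shows that

$$c_j\le\alpha_j\tau_j\sqrt{\pi/2}\,e^{(\tau_j+2)^2/2}.$$

Using (21) and $\tau^2\max\{1,\tau^2\}\le e^{2\tau}$, we obtain

$$\Lambda_jc_j^2\max\{1,\tau_j^2\}\,\mathbb P\{|\xi_j|>\tau_j\}\le\tfrac\pi2e^{-14}\alpha_j\le\alpha_j.\tag{22}$$

Put $h_1=\sum_{j\notin\mathcal T}v_j\hat b_j$ and $Z=\sum_{j\notin\mathcal T}\tilde w_j|v_j|$. Since $\xi_jv_j\ge\tau_j|v_j|$, we have $\mathbb E\langle g,h_1\rangle\ge\Theta-\Delta-1$. By (19), (22) and the Gaussian Poincaré inequality,

$$\mathbb E\|h_1\|^2\le s,\qquad\operatorname{Var}Z\le\mathbb E\|\nabla_gZ\|^2\le s .$$

*Making it a descent direction.* Put

$$h_0=-\sum_{j\in\mathcal S}\sigma_j\tau_j\hat b_j,\qquad P=\sum_{j\in\mathcal S}\tilde w_j\tau_j .$$

Over the random pattern, $\mathbb EP\ge\mathbb EZ+\Delta$ and $\operatorname{Var}P\le\sum_j\alpha_j\tau_j^4$. Also $\mathbb E\|h_0\|^2=\Theta$. By (8), (19) and (21),

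$$\operatorname{Var}\|h_0\|^2\le\sum_j\alpha_j\tau_j^4+2\sum_{j\ne k}\alpha_j\alpha_k\tau_j^2\tau_k^2\langle\hat b_j,\hat b_k\rangle^2\le\sum_j\alpha_j\tau_j^4+2\Theta .$$

By Chebyshev's inequality, with the stated probability,

$$P\ge\mathbb EZ+\Delta/2\ge\mathbb EZ+\sqrt s,\qquad\|h_0\|^2\le\Theta+\Delta .$$

Fix such a pattern. Then $P>0$, so $h_0\ne0$, and we take $\nu=h_0/\|h_0\|$. The multiplier $\lambda=Z/P$ is nonnegative and even in $g$, and $\mathbb E\lambda^2\le1$. The directional derivative of $f$ along $\lambda h_0+h_1$ is at most $r(Z-\lambda P)=0$. Hence $\lambda h_0+h_1\in\mathcal D(\sigma)$.

Let $h_2$ maximize $\langle g,\cdot\rangle$ over $\mathcal C_\varepsilon(\sigma,\nu)$, and put

$$h=\lambda h_0+h_1+\gamma h_2\in\mathcal D(\sigma).$$

Write $a=\sqrt{\gamma^2+\Theta}$ and $b=\sqrt s+\sqrt\Delta$. Since $\lambda$ is even, $\mathbb E\lambda\langle g,h_0\rangle=0$, so

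$$\mathbb E\langle g,h\rangle\ge\gamma^2+\Theta-\Delta-1\ge a^2-b^2 .$$

Since $\langle h_2,\nu\rangle\le\varepsilon$, we have $\|\lambda h_0+\gamma h_2\|^2\le(1+\varepsilon)(\lambda^2\|h_0\|^2+\gamma^2)$. It follows that $(\mathbb E\|h\|^2)^{1/2}\le\sqrt{1+\varepsilon}\,(a+b)$.

Finally, $\langle g,h\rangle\le\|\Pi_{\mathcal D(\sigma)}g\|\,\|h\|$. Cauchy–Schwarz gives $a^2-b^2\le\sqrt{(1+\varepsilon)\delta(\sigma)}\,(a+b)$, which is (20). ∎

## Appendix B: Proof of Lemma IV.3

*Two estimation bounds.* Let $X$ take values in a finite set $\mathcal Y$, and let $\hat X$ be a point of $\mathcal Y$ nearest to $X+g$. Then

$$\|\hat X-X\|^2\le2\langle g,\hat X-X\rangle.\tag{23}$$

Thus $\operatorname{mmse}(X)\le2\operatorname{gw}(\mathcal Y)$. Applying this to $e^tX$ and integrating (6) over $t\le0$ gives

$$I(X;X+g)\le2\operatorname{gw}(\mathcal Y).\tag{24}$$

Suppose next that the descent cone of $f$ at every point of $\mathcal Y$ has statistical dimension at most $m$, where $m\ge1$. We claim that

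$$\operatorname{mmse}(X)\le C_0m.\tag{25}$$

Fix $X=x$. Let $\mathcal Y_r$ be the part of $\mathcal Y$ within distance $r$ of $x$, and let $x^*$ maximize $f$ on $\mathcal Y_r$. Then $\mathcal Y_r-x^*$ lies in the descent cone at $x^*$ and in the ball of radius $2r$. Hence $\operatorname{gw}(\mathcal Y_r)\le2r\sqrt m$.

If $r/2<\|\hat X-x\|\le r$, then (23) gives $\max_{x'\in\mathcal Y_r}\langle g,x'-x\rangle\ge r^2/8$. For $r\ge32\sqrt m$, Gaussian concentration bounds the probability of this event by $e^{-r^2/512}$. Summing over $r=2^i\cdot32\sqrt m$, $i\ge0$, proves (25).

*A channel with adjustable amplitudes.* From now on, $\sigma$ is uniform on $\mathcal G$. For $V\in\{4,8,16,\dots\}$, let $\Gamma_V$ be the set of short $j$ with $V/2<2W_j\le V$. Keep only the nonempty sets. They partition the short indices, and on $\Gamma_V$,

$$d_j\le e^V,\qquad\sqrt{2\ell_j}\le V/2 .$$

Let $\sigma_V$ be $\sigma$ with the entries outside $\Gamma_V$ set to zero, and let $\sigma_{-V}=\sigma-\sigma_V$. Put $h_V=\mathbb E\sum_{j\in\mathcal S\cap\Gamma_V}\ell_j$. For $t=(t_V)$ in the box $\prod_V[-V,V]$, define

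$$X_t=\sum_Ve^{t_V}B\sigma_V,\qquad I(t)=I(\sigma;X_t+g).$$

The function $I$ is smooth. The descent cone at $X_t$ lies in $\mathcal D(\sigma)$, so (6) and (25) give

$$\sum_V\frac{\partial I}{\partial t_V}=\operatorname{mmse}(X_t)\le C_0m.\tag{26}$$

Fix $V$ and the other coordinates of $t$. Let $Y^\pm=X_t+g$ and $I^\pm=I(t)$ at $t_V=\pm V$. Write $\mathsf H$ for Shannon entropy. The information $I(\sigma_{-V};X_t+g\mid\sigma_V)$ does not depend on $t_V$. By the chain rule,

$$\begin{aligned}I^+-I^-&=\mathsf H(\sigma_V\mid Y^-)-\mathsf H(\sigma_V\mid Y^+)\\&\ge\mathsf H(\sigma_V\mid\sigma_{-V})-I(\sigma_V;Y^-\mid\sigma_{-V})-\mathsf H(\sigma_V\mid Y^+).\end{aligned}\tag{27}$$

We bound the three terms.

*First term.* Let $\mu$ be the product measure on $\{0,\pm1\}^n$ with $\mu_j(\pm1)=\alpha_j/2$. It is constant on the patterns of Definition II.1. Their total mass is at least $e^{-s}$, because $\binom{|\mathcal P_i|}{s_i}\alpha_i^{s_i}\ge1$ and $(1-\alpha_i)^{|\mathcal P_i|-s_i}\ge e^{-s_i}$.

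The law of $\sigma$ therefore has relative entropy $-\log\mu(\mathcal G)\le2s$ with respect to $\mu$. The chain rule for relative entropy gives

$$\mathsf H(\sigma_V\mid\sigma_{-V})\ge-\mathbb E\sum_{j\in\Gamma_V}\log\mu_j(\sigma_j)-2s\ge h_V-3s .$$

*Second term.* With $\xi$ standard normal, the set of possible vectors $e^{-V}B\sigma_V$ has Gaussian width at most

$$e^{-V/2}\Big(\frac{sV}2+\sum_{j\in\Gamma_V}\mathbb E\big(|\xi|-\sqrt{2\ell_j}\big)_+\Big)\le e^{-V/2}\Big(\frac V2+1\Big)s\le s .$$

By (24), $I(\sigma_V;Y^-\mid\sigma_{-V})\le2s$.

*Third term.* For $j\in\Gamma_V$, estimate $\sigma_j$ by rounding $e^{-V}(\Omega\,\mathbb E[X_t\mid Y^+])_j$ to $\{0,\pm1\}$. Let $p_j$ be the probability of error. By (2) and (25), $\sum_jp_j\le4C_0me^{-2V}$.

The binary entropy of $p_j$ is at most $p_j\ell_j+e^{-\ell_j}$. Fano's inequality gives

$$\mathsf H(\sigma_V\mid Y^+)\le\sum_{j\in\Gamma_V}\big(p_j(\ell_j+1)+\alpha_j\big)\le4C_0mV^2e^{-2V}+s\le C_0m+s .$$

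*Averaging.* By (27) and $s\le m$, we have $I^+-I^-\ge h_V-(C_0+6)m$. Averaging (26) over the box yields

$$\sum_V\frac{h_V-(C_0+6)m}{2V}\le C_0m .$$

Since $\sum_V1/V\le1/2$, we conclude that $\mathbb EK(\sigma)\le4\sum_Vh_V/V\le C_1m$. ∎

## Appendix C: Proof of Lemma V.3

Let the points be $p_1,p_2,\dots$, and center the ball at the origin. By separation, there are unit vectors $\theta_i$ with $\langle\theta_i,p_i-p_{i'}\rangle\ge r$ for all $i'<i$.

The points $p_i+R\theta_i$ lie in the ball of radius $2R$. Cover that ball by at most $(9\sqrt{R/r})^k$ balls of radius $\rho=\sqrt{rR}/2$.

Let $y$ be the center of one of them, and suppose that it contains $p_i+R\theta_i$. Then $a:=\langle\theta_i,y-p_i\rangle\ge R/2$, and

$$\|y-p_i\|\le a+\frac{\rho^2}{2a}\le a+\frac r4,\qquad\|y-p_{i'}\|\ge\langle\theta_i,y-p_{i'}\rangle\ge a+r\quad(i'<i).$$

For the indices assigned to this ball, the distances $\|y-p_i\|$ are therefore at least $r/2$ apart. They all lie in $[R-\rho,R+\rho]$, so there are at most $1+4\rho/r\le3\sqrt{R/r}$ of them. Multiplying by the number of balls proves the lemma. ∎

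## References

[1] S. Daei and F. Haddadi, "How to exploit prior information in low-complexity models," arXiv:1704.05397, 2017.

[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[3] D. Amelunxen, M. Lotz, and J. Walvin, "Effective condition number bounds for convex regularization," *IEEE Trans. Inf. Theory*, 2020; arXiv:1707.01775.

[4] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[5] S. Oymak, M. A. Khajehnejad, and B. Hassibi, "Recovery threshold for optimal weight $\ell_1$ minimization," *Proc. ISIT*, 2012.

[6] A. Flinth, "Optimal choice of weights for sparse recovery with prior information," *IEEE Trans. Inf. Theory*, 2016.

[7] M. Díaz, M. Junca, F. Rincón, and M. Velasco, "Compressed sensing of data with a known distribution," *Appl. Comput. Harmon. Anal.*, 2018; arXiv:1603.05533.

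[8] M. Kabanava, H. Rauhut, and H. Zhang, "Robust analysis $\ell_1$-recovery from Gaussian measurements and total variation minimization," *Eur. J. Appl. Math.*, 2015.

[9] M. Genzel, G. Kutyniok, and M. März, "$\ell_1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed?" *Appl. Comput. Harmon. Anal.*, 2021.

[10] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, 2009.

[11] M. Celentano, A. Montanari, and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," *Ann. Statist.*, 2023.

[12] A. Barvinok, S. J. Lee, and I. Novik, "Centrally symmetric polytopes with many faces," *Israel J. Math.*, 2013; arXiv:1106.0449.

[13] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," *Proc. SODA*, 2010.

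[14] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," *Proc. FOCS*, 2011.

[15] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, 2014.

[16] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

[17] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, 1975.

[18] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.
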